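# Which Metrics Can Be Decoded: A Complexity Classification of Optimal Decision Rules on Arbitrary Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical classifier must turn its posterior into a prediction, and the best prediction depends on the evaluation metric. Efficient optimal rules are known for a few metrics, notably the $\mathrm{hF}_\beta$ scores on trees. We determine the complexity of decoding, on arbitrary directed acyclic hierarchies, for every continuous nondecreasing function of hierarchical precision and recall. When the size of the prediction is prescribed, there are exactly four classes of metrics. At best, they admit an exact polynomial algorithm, an efficient approximation scheme, an approximation scheme, or no scheme. When the size is free, the algorithms still apply, and a smooth metric that balances precision and recall is exactly decodable if and only if it is homogeneous. The lower bounds assume the randomized Exponential Time Hypothesis and hold already for single-label problems of depth two.

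## 1. Introduction

Viral pneumonia is both an infection and a lung disease. A diagnosis that misses it, but names one of these families, is more useful than one that names neither. Taxonomies of diseases, proteins and words record such relations in a directed acyclic graph. Hierarchical precision and recall give partial credit accordingly, by comparing the ancestors of a prediction with those of the true label. An evaluation metric then combines the two numbers, for instance into an F-score or a Jaccard index.

Given a posterior over labels, the Bayes decision maximizes the expected metric over exponentially many sets of nodes. Plaud et al. (2025) solved this problem for the $\mathrm{hF}_\beta$ scores on trees and showed that it improves on common heuristics. They pointed to the difficulty of decoding sets for an arbitrary metric, and left non-tree hierarchies open. We address both questions.

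**Contributions.** We formulate decoding for all continuous nondecreasing functions $\varphi(P,R)$ of precision and recall (Section 3). We give three general algorithms (Sections 4.1 and 4.2) and prove that, for predictions of prescribed size, each covers every metric for which its type of guarantee is possible (Section 4.3). Table 1 shows the resulting classification. We then remove the size constraint for a family that includes all Tversky indices (Section 4.4).

| Class | Condition | Best possible decoding | Examples |
|---|---|---|---|
| I | $\varphi$ homogeneous | exact, polynomial time | $\mathrm{hF}_\beta$, $\sqrt{PR}$, $\min(P,R)$ |
| II | not homogeneous, linear on both axes | EPTAS | Jaccard, $PR$, $\mathrm{hF}_1^2$ |
| III | $\varphi(0,\cdot)$ linear, $\varphi(\cdot,0)$ not | PTAS | $P^2$, $(\sqrt P+R)/2$ |
| IV | $\varphi(0,\cdot)$ not linear | no PTAS | $R^2$, $\min(1,2R)$ |

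*Table 1. The four classes of metrics.*

## 2. Related work

Optimal set prediction was first studied in flat multi-label classification. With independent labels, many metrics can be optimized by sorting marginals (Quevedo et al., 2012; Natarajan et al., 2016). With dependent labels, results concern particular metrics. The F-measure is tractable because its expectation is additive once the size of the prediction is fixed (Dembczyński et al., 2011; Waegeman et al., 2014). For the Jaccard distance, Chierichetti et al. (2010) proved NP-hardness, excluded an FPTAS and gave a PTAS. Zhang (2026) showed that decoding for $\mathrm F_1$ loses at most $3-2\sqrt2$ in Jaccard score.

In hierarchical classification, optimal rules exist for the HMC-loss (Bi & Kwok, 2012), the tree distance (Ramaswamy et al., 2015), and a class of node metrics as well as $\mathrm{hF}_\beta$ (Plaud et al., 2025). Relatives of our two hardest classes appear in combinatorial optimization. Concave coverage problems have no PTAS (Barman et al., 2021), and consensus patterns have no EPTAS (Boucher et al., 2015). We know of no earlier classification over all metrics.

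Our schemes use two standard ideas: Maurey's sampling argument (see Barman, 2015) and enumeration over leading singular directions (see Alon et al., 2013). The lower bound for Class IV rests on the PCP of Khot (2006), and its incidence graph follows the densest-subgraph reductions of Feige (2002) and Khot.

## 3. Problem formulation

**Hierarchy.** The hierarchy is a directed acyclic graph with node set $\mathcal N$, of size $N$, and a single root $\mathbf r$. A set is *closed* if it contains all ancestors of its elements. Hierarchical metrics augment each set with its ancestors, so we identify predictions $h$ and labels $y$ with nonempty closed sets.

**Model.** The posterior $p$ is a list of labels with their probabilities. It is *single-label* if each label consists of one leaf and its ancestors.

**Definition 3.1 (Evaluation metric).** A metric is a continuous function $\varphi:[0,1]^2\to[0,1]$, nondecreasing in each argument, with $\varphi(0,0)=0$. Write $f(a,k,s)=\varphi\big(a/k,\min(1,a/s)\big)$. The utility of a nonempty set $h$ is
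$$U(h)=\sum_y p(y)\,f\big(|h\cap y|,|h|,|y|\big).$$

The minimum is inactive in this sum and only extends the domain of $f$. We fix $\varphi$ and assume that it can be evaluated to any number of bits in polynomial time. By monotonicity, it then has a computable modulus of continuity. Exact algorithms treat arithmetic on values of $\varphi$ as exact.

**Definition 3.2 (Classes).** A metric is *homogeneous* if $\varphi(tP,tR)=t\varphi(P,R)$ for all $t,P,R\in[0,1]$. Classes I–IV are defined by the conditions in Table 1.

A homogeneous metric is linear on both axes, so each metric lies in exactly one class.

### 3.1 Bayes-optimal decoding

**Definition 3.3 (Decoding).** Given a hierarchy, a posterior and an integer $k\le N$, *decoding* maximizes $U$ over predictions of size $k$. *Free-size decoding* maximizes it over all predictions.

Decoding is the problem of predicting under a budget, and it is the inner step of the F-score algorithms cited above. Running it for every $k$ solves free-size decoding.

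A prediction is $\varepsilon$-optimal if its utility is within $\varepsilon$ of the maximum. An algorithm that finds one on inputs of length $I$ is a PTAS if it takes polynomial time for each fixed $\varepsilon$. It is an EPTAS if it takes time $T(\varepsilon)I^{O(1)}$, and an FPTAS if it takes time $(I/\varepsilon)^{O(1)}$.

**Remark.** These additive guarantees extend to models from which one can only sample. By Hoeffding's inequality, $O(N/\varepsilon^2)$ samples estimate all utilities at once.

## 4. Decoding strategies and their limits

A label of size $s$ and a prediction of size $k$ always give a point on the ray $R=(k/s)P$. We will see that the difficulty of decoding depends on which rays $\varphi$ fails to be linear on. The precision axis corresponds to labels much larger than the prediction, and the recall axis to labels much smaller.

### 4.1 Exact decoding

We first dispose of the closure constraint.

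**Lemma 4.1.** *Any set $X\subseteq\mathcal N$ can be turned in polynomial time into a closed set of the same size and at least the same utility.*

**Proposition 4.2.** *Exact decoding takes polynomial time (a) for every metric, on trees with single-label posteriors, and (b) for every homogeneous metric, on all hierarchies and posteriors.*

Part (a) is a tree knapsack problem (Johnson & Niemi, 1983), and part (b) is the argument of Dembczyński et al. (2011). See Appendix B.1.

### 4.2 Approximate decoding

**Theorem 4.3.** *Decoding has a deterministic EPTAS for every metric in Class II, and a deterministic PTAS for every metric in Class III.*

*Sketch of the proof.* The utility is an additive term $\Lambda$ plus a term that is uniformly continuous in the overlap vector $a(X)=(|X\cap y|)_y$, for a suitable Euclidean norm. We cover all overlap vectors by a list $Z$ of targets. Its length is polynomial in $N$ in Class III and independent of $N$ in Class II. Algorithm 1 then searches near each target. Appendix B.2 defines $\Lambda$, $L$ and $Z$, and treats small $k$ separately.

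> **Algorithm 1.** For each $z\in Z$:
> 1. Start from any set $X$ of size $k$.
> 2. While exchanging one node raises $H_z(X)=\Lambda(X)-2L\|a(X)-z\|^2$ by more than $\varepsilon/k$, make that exchange.
>
> Apply Lemma 4.1 to the resulting set of highest utility.

For a very uncertain posterior, all utilities are small and a relative guarantee is preferable. The same algorithm provides one for the Tversky indices
$$f(a,k,s)=\frac a{a+w_1(k-a)+w_2(s-a)},\qquad w_1,w_2>0,$$
which include the Jaccard similarity.

**Proposition 4.4.** *For every Tversky index and fixed $\varepsilon>0$, a prediction with at least $1-\varepsilon$ times the optimal utility can be found in polynomial time.*

### 4.3 The classification

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$.

**Theorem 4.5.** *The following hold for randomized algorithms, even on hierarchies of depth two with single-label posteriors.*

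1. *If $\varphi$ is not homogeneous, decoding has no FPTAS unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *If $\varphi(\cdot,0)$ is not linear, decoding has no EPTAS unless Clique has a randomized fixed-parameter algorithm.*
3. *If $\varphi(0,\cdot)$ is not linear, decoding has no PTAS unless SAT has a randomized $2^{O(n^\delta)}$-time algorithm for every $\delta>0$.*

*Consequently, under rETH, Table 1 gives the best possible type of guarantee for every metric.*

Each of the three alternatives contradicts rETH. For the second, see Chen et al. (2006).

*Sketch of the proof.* Curvature along a ray makes the utility sensitive to correlations between nodes. We store a hard problem in these correlations, while keeping first-order terms neutral. Labels of size comparable to $k$ encode Max-Cut with an inverse polynomial gap. Very large labels encode Clique with a gap that depends only on the clique size. Labels of bounded size encode a PCP with a constant gap. See Appendices B.3–B.6.

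### 4.4 Decoding with free size

Some metrics become easier when the size is free. For $\varphi=PR$, the utility has the form $\sum_{u,v\in X}w_{uv}/|X|$ with $w_{uv}\ge0$, which can be maximized by minimum cuts (Goldberg, 1984). No such shortcut exists for metrics that behave like an F-score in the following sense.

**Definition 4.6.** A metric is *balanced* if it is $C^2$ on $(0,1)^2$ and there are $c,C,\rho>0$ such that
$$c\min(P,R)^\rho\le\varphi(P,R)\le C\min(P,R)^\rho.$$

**Theorem 4.7.** *For every balanced metric, free-size decoding has an EPTAS. If the metric is homogeneous, it has an exact polynomial algorithm. Otherwise it has no FPTAS unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even on hierarchies of depth two with single-label posteriors.*

*Sketch of the proof.* We mix labels of several sizes so that the metric enforces a budget by itself. Every good prediction then contains some, but not all, of a group of interchangeable nodes. We encode Max-Cut in that group (Appendix B.7).

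**Summary of contributions.** On trees with a single label, every metric can be decoded exactly. On general hierarchies, homogeneity decides whether exact decoding is tractable, and the two axes decide how well it can be approximated. In particular, the $\mathrm{hF}_\beta$ scores ($w_1+w_2=1$) are the only Tversky indices with efficient exact decoding, whether the size is prescribed or free.

## 5. Conclusion

The complexity of Bayes-optimal decoding can be read from the shape of the metric. This tells a practitioner in advance whether to look for an exact rule, an approximation scheme or a heuristic. Natural next steps are node-weighted metrics and the free-size problem for unbalanced metrics.

## Appendix A. Limitations

The results are worst-case, and the reductions are randomized. The schemes depend at least exponentially on $1/\varepsilon$, and we have not tested them. The four-class theorem concerns a prescribed size. For free size, our lower bound covers balanced metrics only. Discontinuous metrics are not covered.

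## Appendix B. Proofs

### B.1 Exact decoding

*Proof of Lemma 4.1.* While some $u\in X$ has a parent $v\notin X$, replace $u$ by $v$. Every label containing $u$ contains $v$, so no overlap decreases. The sum of the positions of $X$ in a topological order decreases, so there are at most $N^2$ steps. ∎

*Proof of Proposition 4.2.* (a) Let $d(u)$ be the depth of $u$. A prediction of size $k$ contains only nodes with $d(u)<k$, and it meets each label in an initial segment of a path. Telescoping gives
$$U(h)=\sum_{u\in h}\ \sum_{y\ni u}p(y)\big[f(d(u)+1,k,|y|)-f(d(u),k,|y|)\big].$$
So we need a rooted subtree of size $k$ and maximum weight. A dynamic program finds it by storing the best weight for each node and size, and merging children one at a time.

(b) Homogeneity gives $f(a,k,s)=a\,\varphi(1/k,1/s)$ for integers $a\le\min(k,s)$. Take the $k$ nodes with the largest $\sum_{y\ni u}p(y)\varphi(1/k,1/|y|)$ and apply Lemma 4.1. ∎

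### B.2 Approximation schemes

*Proof of Theorem 4.3.* By Lemma 4.1 we may optimize over all sets of size $k$. Let $X^*$ be optimal.

**Decomposition.** Let $c_R=\varphi(0,1)$. In Class II put $c_P=\varphi(1,0)$ and $\omega_y=k+|y|$. In Class III put $c_P=0$ and $\omega_y=k$. The function $\psi=\varphi-c_PP-c_RR$ takes values in $[-1,1]$. It vanishes when $P=0$, and in Class II also when $R=0$.

Choose $\delta\in(0,1)$ such that $\psi$ changes by at most $\varepsilon/2$ when each argument changes by at most $\delta$. Consider a label $y$ of size $s$ and two overlaps $a,a'\le\min(k,s)$ with $|a-a'|\le\delta^2\omega_y/2$. The corresponding values of $\psi$ differ by at most $\varepsilon$:

- If $s\le\delta k$, both precisions are at most $\delta$, so both values are within $\varepsilon/2$ of zero.
- In Class II, the same holds if $k\le\delta s$, using recalls.
- Otherwise $\omega_y\le(2/\delta)\min(k,s)$, so precision and recall each change by at most $\delta$.

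With $L=8/\delta^4$, the difference for arbitrary overlaps is therefore at most $\varepsilon+L(a-a')^2/\omega_y^2$. Define
$$\|v\|^2=\sum_y p(y)\frac{v_y^2}{\omega_y^2},\qquad \Lambda(X)=\sum_yp(y)\,|X\cap y|\Big(\frac{c_P}k+\frac{c_R}{|y|}\Big).$$
Averaging over labels gives, for every $X$ of size $k$,
$$U(X)\ge U(X^*)+\Lambda(X)-\Lambda(X^*)-\varepsilon-L\|a(X)-a(X^*)\|^2.\tag{1}$$
Put $t=\lceil L/\varepsilon\rceil$. We extend $a$ and $\Lambda$ linearly from indicator vectors to $\mathbb R^{\mathcal N}$.

**Targets.** We list vectors $z$ with $\|z\|\le1$, one of which satisfies $\|a(X^*)-z\|^2\le1/t$.

In Class III, list $z_y=(k/t)\,|\{i:u_i\in y\}|$ for all $N^t$ sequences $u_1,\dots,u_t$ of nodes. If the $u_i$ are independent and uniform in $X^*$, then $z_y$ has mean $|X^*\cap y|$ and variance at most $k|X^*\cap y|/t\le k^2/t$. So some sequence works.

In Class II, let $A_{yu}=\sqrt{p(y)}\,\mathbf 1(u\in y)/\omega_y$. Then $\|a(x)\|=\|Ax\|_2$, and
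$$\|A\|_F^2=\sum_yp(y)\frac{|y|}{(k+|y|)^2}\le\frac1{4k}.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, with right singular vectors $v_i$. In the left singular basis, $A\mathbf 1_{X^*}$ has coordinates $\xi_i=\sigma_i\langle v_i,\mathbf 1_{X^*}\rangle$. They satisfy
$$\sum_i|\xi_i|\le\|A\|_F\sqrt k\le\frac12,\qquad\sum_{i>t}\xi_i^2\le k\sigma_{t+1}^2\le\frac1{4t}.$$
Round the first $t$ coordinates toward zero to multiples of $1/(2t)$, and discard the others. The squared error is at most $1/(2t)$. The result is described by a vector of $\mathbb Z^t$ with $\ell_1$ norm at most $t$, and there are at most $2^t\binom{2t}t\le8^t$ such vectors. We list them all and undo the scaling by $\sqrt{p(y)}/\omega_y$. The slack between $1/(2t)$ and $1/t$ absorbs numerical error in the decomposition.

**The case $k\ge t$.** The values of $H_z$ lie in $[-8L,2]$, so each search makes at most $k(2+8L)/\varepsilon$ exchanges. Let $X$ be the result for a good target $z$.

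Pair the elements of $X\setminus X^*$ with those of $X^*\setminus X$, and let $d_i$ be the resulting exchange vectors. There are at most $k$ of them. The entries of $a(d_i)$ lie in $\{-1,0,1\}$, so $\|a(d_i)\|^2\le1/k^2$. Since $H_z$ is a concave quadratic,
$$\begin{aligned}H_z(X^*)-H_z(X)&\le\sum_i\langle\nabla H_z(X),d_i\rangle\\&=\sum_i\Big[H_z(X+d_i)-H_z(X)+2L\|a(d_i)\|^2\Big]\le\varepsilon+\frac{2L}k.\end{aligned}\tag{2}$$
Insert $\|a(X)-a(X^*)\|^2\le2\|a(X)-z\|^2+2\|a(X^*)-z\|^2$ in (1). This gives
$$U(X)\ge U(X^*)+H_z(X)-H_z(X^*)-\varepsilon-\frac{4L}t\ge U(X^*)-8\varepsilon.$$

**The case $k<t$.** In Class III, try all sets of size $k$. In Class II, let $T$ consist of the $\min(t^3,N)$ nodes with the longest columns in $A$. Every other column has norm at most $t^{-3/2}/2$. Replace $X^*\setminus T$ by equally many nodes outside $T$ with the largest $\Lambda$. This does not decrease $\Lambda$, and it moves the overlap vector by at most $t^{-1/2}$. By (1), the loss is at most $2\varepsilon$. So an exhaustive search among $t^3+t$ nodes suffices.

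The total time is $2^{O(t\log t)}I^{O(1)}$ in Class II and $N^t\,(tI)^{O(1)}$ in Class III. Rescaling $\varepsilon$ finishes the proof. ∎

*Proof of Proposition 4.4.* The denominator of a Tversky index lies between two positive multiples of $k+s$. Hence $f\ge ca/(k+s)$ and $|f_{aa}|\le M/(k+s)^2$ for some constants $c,M>0$. Take $\omega_y=k+|y|$ and
$$\Lambda(X)=\sum_yp(y)f_a(0,k,|y|)\,|X\cap y|,\qquad \bar V=\max_{|X|=k}\sum_yp(y)\frac{|X\cap y|}{\omega_y}.$$
Sorting computes $\bar V$. We have $\bar V\ge1/(2N)$, because every label contains the root, and $c\bar V\le U(X^*)$.

At normalized overlaps $x=a/\omega_y$ and $x^*=a^*/\omega_y$, the nonlinear remainders of $f$ differ by at most
$$M|x-x^*|\max(x,x^*)\le\varepsilon x^*+L(x-x^*)^2,\qquad L=M+M^2/\varepsilon.$$
So (1) holds with $\varepsilon\bar V$ in place of $\varepsilon$. Use the sampled targets, with $t=\lceil L/\varepsilon\rceil$. Their variance bound now gives $\|a(X^*)-z\|^2\le\bar V/t$ for some $z$. In (2),
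$$\sum_i\|a(d_i)\|^2\le\sum_yp(y)\frac{|X\cap y|+|X^*\cap y|}{\omega_y^2}\le\frac{2\bar V}k.$$
With exchange threshold $\varepsilon\bar V/k$, the loss for $k\ge t$ is at most $10\varepsilon\bar V\le(10\varepsilon/c)U(X^*)$. For $k<t$, search exhaustively. Rescale $\varepsilon$. ∎

### B.3 Tools for the lower bounds

**Templates.** A *template* is a finite set $\Omega$ with an efficiently samplable pair $(S,s)$, where $S\subseteq\Omega$ and $s\ge|S|+2$ is an integer written in unary. For $X\subseteq\Omega$ and $k\ge|X|+1$, put
$$W(X,k)=\mathbb E\,f(1+|X\cap S|,k,s).$$

**Lemma B.1.** *Given a template, $\bar k$ and $\gamma\in(0,1)$, one can build a hierarchy of depth two and a single-label posterior in time polynomial in the template size, $\bar k$ and $1/\gamma$. Every set $\{\mathbf r\}\cup X$ with $X\subseteq\Omega$ is a prediction. With probability at least $0.9$, every prediction $h$ with $|h|\le\bar k$ satisfies $|U(h)-W(h\cap\Omega,|h|)|\le\gamma$.*

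*Proof.* Draw $m$ pairs $(S_i,s_i)$. For each $i$, create $s_i-|S_i|-2$ fresh nodes, and a leaf whose parents are $\mathbf r$, these fresh nodes and $S_i$. All fresh nodes and all nodes of $\Omega$ are children of $\mathbf r$. The posterior is uniform on the $m$ new leaves, and the $i$th label has size $s_i$.

Its overlap with $h$ is $1+|h\cap S_i|$, unless $h$ contains its leaf or one of its fresh nodes. This exception occurs for at most $\bar k$ indices. Apply Hoeffding's inequality and a union bound over the at most $2^{|\Omega|}\bar k$ pairs $(X,k)$. Then $m=O((|\Omega|+\bar k)/\gamma^2)$ suffices. ∎

Suppose $k-1\le|\Omega|$, and let $h$ be a $\gamma$-optimal prediction of size $k$. Enlarge $h\cap\Omega$ to size $k-1$, which cannot decrease $W$. We obtain:

> $(\star)$ Decoding to accuracy $\gamma$ maximizes $W(X,k)$ over $|X|=k-1$ to within $3\gamma$.

**Curvature.** For $g:[0,1]\to[0,1]$ and $Z\sim\mathrm{Bin}(k-3,\theta)$, let
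$$\chi_k(\theta)=\mathbb E\Big[g\Big(\frac{Z+3}k\Big)-2g\Big(\frac{Z+2}k\Big)+g\Big(\frac{Z+1}k\Big)\Big].$$

**Lemma B.2.** *Let $g$ be continuous and not affine on $[0,\bar\theta]$. There is a dyadic $\kappa>0$ such that, for every large $k$, some multiple $\theta$ of $2^{-\lceil4\log_2k\rceil}$ in $[\kappa,\bar\theta-\kappa]$ satisfies $|\chi_k(\theta)|\ge\kappa/k^2$.*

*Proof.* The polynomials $B_k(\theta)=\mathbb E\,g\big((1+\mathrm{Bin}(k-1,\theta))/k\big)$ converge to $g$, and $B_k''=(k-1)(k-2)\chi_k$. Choose three points of $(0,\bar\theta)$ at which $g$ has a nonzero second divided difference. For $\kappa$ small and $k$ large, the mean value theorem gives $|B_k''|\ge2\kappa$ somewhere in $[2\kappa,\bar\theta-2\kappa]$. Since $|\chi_k'|\le4k$, a nearest grid point works. ∎

The next two reductions try every grid point $\theta$ and both signs $\iota=\pm1$, and keep the best solution. We may therefore assume that $\iota\chi_k(\theta)\ge\kappa/k^2$.

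**The cut coupling.** Let $([n],E)$ be a graph with $E\ne\emptyset$. Let $V$ be a set containing $2n$ special nodes $(i,\pm1)$. For a set $X$, define
$$z_i=\mathbf 1\big((i,1)\in X\big)-\mathbf 1\big((i,-1)\in X\big),\qquad Q(X)=-\sum_{ij\in E}z_iz_j.$$
The function $Q$ is integer-valued and affine in each $z_i$. Zero coordinates can thus be replaced by signs without decreasing it, so any maximizer of $Q$ yields a maximum cut. The maximum is attained by subsets of $V$ of every size between $n$ and $|V|-n$.

Fix $0<\lambda\le\min(\theta,1-\theta)^2$. To sample $S\subseteq V$, draw a uniform edge $ij$ and two uniform signs $e,e'$. Include each node with probability $\theta$. All choices are independent, except that the indicators of $(i,e)$ and $(j,e')$ have covariance $-\iota\lambda ee'$.

Relative to independence, this adds the covariance to the probabilities of outcomes $00$ and $11$, and subtracts it from those of $01$ and $10$. Averaging over $ij,e,e'$ gives, for every function $F$ and every $X\subseteq V$ with $|X|\ge2$,
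$$\mathbb EF(|X\cap S|)=\mathbb EF\big(\mathrm{Bin}(|X|,\theta)\big)+\frac{\iota\lambda Q(X)}{4|E|}\,\mathbb E\big[F(Z+2)-2F(Z+1)+F(Z)\big],\tag{3}$$
where $Z\sim\mathrm{Bin}(|X|-2,\theta)$.

### B.4 Proof of Theorem 4.5, part 1

If $\varphi$ were linear on every ray of positive rational slope, it would be homogeneous by continuity. So there are rationals $\sigma>0$ and $\bar\theta<\min(1,\sigma)$ such that $g(x)=f(x,1,\sigma)$ is not affine on $[0,\bar\theta]$.

Given a Max-Cut instance on $n$ vertices, choose $k=\Theta(n^2)$ with $k\ge n^2$ and $\sigma k$ an integer. Let $\Omega=V$ have size $k-1+n$. Draw $S$ from the cut coupling, with $\theta$ from Lemma B.2 and $\lambda=\kappa^2$. Set $s=\max(\sigma k,|S|+2)$.

Since $\theta\le\bar\theta<\sigma$, we have $s=\sigma k$ except with probability exponentially small in $k$. For $|X|=k-1$, equation (3) gives
$$W(X,k)=B_k(\theta)+\frac{\iota\lambda\chi_k(\theta)}{4|E|}\,Q(X)+o(k^{-4}).$$
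The coefficient of $Q$ is at least $\kappa^3/(4k^3)$. By $(\star)$, decoding to accuracy $k^{-4}$ maximizes $Q$ once $n$ is large. An FPTAS would therefore solve Max-Cut in randomized polynomial time. ∎

### B.5 Proof of Theorem 4.5, part 2

Apply Lemma B.2 to $g=\varphi(\cdot,0)$ with $\bar\theta=1$. Consider a Clique instance $(G,q)$ with $q$ larger than a suitable constant. Let $\Omega$ consist of the vertices and edges of $G$, and put $k=1+q+\binom q2$. If $|\Omega|<k-1$, there is no clique. Otherwise, let $J(X)$ count the incident vertex–edge pairs inside $X\subseteq\Omega$.

**Incidences detect cliques.** Suppose that $X$ has $v$ vertices and $e=k-1-v$ edges. Then $J(X)\le2e$ and $J(X)\le e+\binom v2$.

- If $v>q$, the first bound is smaller than $2\binom q2$.
- If $v<q$, so is the second, because $\binom v2-v<\binom q2-q$ for $q\ge4$.
- If $v=q$, then $J(X)\le2\binom q2$, with equality exactly when $X$ is a clique together with its edges.

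It thus suffices to maximize $J$ over sets of size $k-1$.

**The template.** Let $\lambda$ be a power of two with $\lambda=\Theta(k^{-5})$. Include the vertices in $S$ independently with probability $\theta$, with indicators $Y_u$. Given these, include each edge $e=uv$ independently with probability $\theta+\iota\lambda(Y_u+Y_v-2\theta)$, with indicator $Y_e$. Take $s=\max(|\Omega|+2,s_0)$, where $s_0$ depends only on $k$ and is so large that $\varphi(P,R)-g(P)\le k^{-8}$ whenever $R\le k/s_0$.

Fix $X$ of size $k-1$. Consider the indicators of all vertices and of the edges in $X$. Their density with respect to independent Bernoulli($\theta$) variables is
$$\prod_{e=uv\in X}\Big(1+\iota\lambda\,\frac{(Y_u+Y_v-2\theta)(Y_e-\theta)}{\theta(1-\theta)}\Big).$$
Each factor is within $2\lambda/\kappa$ of $1$. So the terms of order at least two in $\lambda$ have total size at most $(2k\lambda/\kappa)^2=O(k^{-8})$.

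Let $F=g\big((1+|X\cap S|)/k\big)$ and $e\in X$. Under independence, the expectation of $F\,(Y_u-\theta)(Y_e-\theta)$ is zero if $u\notin X$, and $\theta^2(1-\theta)^2\chi_k(\theta)$ if $u\in X$. Hence
$$W(X,k)=B_k(\theta)+\iota\lambda\theta(1-\theta)\chi_k(\theta)\,J(X)+O(k^{-8}).$$
The coefficient of $J$ is at least a constant times $k^{-7}$, and no constant depends on $G$. By $(\star)$, accuracy $k^{-8}$ maximizes $J$. This accuracy depends only on $q$, so an EPTAS would give a randomized fixed-parameter algorithm for Clique. ∎

### B.6 Proof of Theorem 4.5, part 3

We use the quasi-random PCP in the following form.

**Theorem B.3 (Khot, 2006).** *For every $\delta>0$ there are an integer $d$, constants $\nu_0<\nu_1$, and a possibly randomized reduction running in time $2^{O(n^\delta)}$ with these properties. It maps a SAT instance of size $n$ to a set $\Pi$ of even size and a list $E$ of $d$-tuples from $\Pi$. Each entry of a uniform tuple is uniform on $\Pi$. Let $\nu$ be the largest fraction of tuples contained in a subset of size $|\Pi|/2$. Then $\nu\ge\nu_1$ for satisfiable instances, and $\nu\le\nu_0$ for unsatisfiable ones.*

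Here $\Pi$ is the set of proof positions and $E$ lists the verifier's queries. Repeating $E$, we may assume that $|E|\ge n$.

Let $g=\varphi(0,\cdot)$. Since $g$ is continuous and not affine, there are integers $s$ and $1\le a\le s-3$ such that
$$\Delta=G_{a+1}-G_a\ne0,\qquad\text{where }G_i=g\Big(\frac{i+1}s\Big)-g\Big(\frac is\Big)\ge0.$$
Choose $a'\in\{a,a+1\}$ with $G_{a'}>0$. Fix an integer $M\ge2$ with $d/M<(\nu_1-\nu_0)/4$.

**The template.** The set $\Omega$ contains $a$ common nodes, $M|E|$ copies of each position, and $|\Pi|$ copies of each tuple. Every label has size $s$. With probabilities proportional to $1,\mu_1,\mu_2$, the set $S$ is one of the following:

- the first $a-1$ common nodes, a uniform copy of a uniform tuple, and a uniform copy of a uniform entry of that tuple;
- the first $a'-1$ common nodes and a uniform position copy;
- the first $a'-1$ common nodes and a uniform tuple copy.

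Set $k=1+a+M|E||\Pi|/2$. Precision is at most $s/k$, so $\varphi(P,R)=g(R)+o(1)$. Each copy belongs to $S$ with probability $o(1)$. At a cost of $o(1)$, we may therefore exchange nodes so that $X$ contains all the common nodes.

Let $x_i$ and $w_e$ be the fractions of the copies of position $i$ and tuple $e$ that lie in $X$. Their averages satisfy $\bar x=\frac12-\bar w/M$. Write $x(e)$ for the sum of $x_i$ over the $d$ entries of $e$. Then
$$(1+\mu_1+\mu_2)\,W(X,k)=\text{const}+\frac\Delta d\,\mathbb E_e[w_e\,x(e)]+\Big[G_a\Big(1-\frac1M\Big)+G_{a'}\Big(\mu_2-\frac{\mu_1}M\Big)\Big]\bar w+o(1).$$
The coefficient of $\bar w$ takes any real value for suitable $\mu_1,\mu_2\ge0$. If $\Delta>0$, make it $-\Delta(d-1)/d$ and put $\tilde x=x$. If $\Delta<0$, make it $|\Delta|/d$ and put $\tilde x=1-x$. In both cases, for a constant $c_0>0$,
$$W(X,k)=\text{const}+c_0\,\Gamma(X)+o(1),\qquad\Gamma(X)=\mathbb E_e\big[w_e(\tilde x(e)-d+1)\big].$$
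Rounding the three probabilities to dyadic numbers adds an arbitrarily small constant error.

**The maximum of $\Gamma$ is within $d/M$ of $\nu$.** For the upper bound, $\Gamma\le\mathbb E_e(\tilde x(e)-d+1)_+$. Move the coordinates of $\tilde x$ in one direction until their average is $1/2$. Since entries are uniform, this changes the bound by at most $d/M$. The bound is convex in $\tilde x$. Among vectors of average $1/2$, it is therefore maximized at the indicator of half of $\Pi$, where it is at most $\nu$.

For the lower bound, let $\tilde x$ indicate an optimal half, and let $w$ indicate the tuples it contains. Remove position copies from $X$ until it has size $k-1$. This removes at most a fraction $1/M$ of all position copies, so it changes $\Gamma$ by at most $d/M$.

By $(\star)$, decoding to a small constant accuracy gives a set whose value $\Gamma$ separates $\nu\ge\nu_1$ from $\nu\le\nu_0$. A PTAS would thus solve SAT in randomized time $2^{O(n^\delta)}$. ∎

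### B.7 Proof of Theorem 4.7

A balanced metric vanishes on both axes, so the positive statements follow from Proposition 4.2 and Theorem 4.3. Assume now that $\varphi$ is balanced and not homogeneous. The function $f$ is invariant under scaling of $(a,k,s)$, and it extends continuously by $f(0,0,s)=0$.

A *type* is a triple $(\alpha,\theta,\sigma)$ with $0<\alpha<\min(1,\sigma)$ and $0\le\theta\le1$. For four types with weights $\mu_i$, define
$$\Phi(b,j)=\sum_{i=1}^4\mu_i\,f(\alpha_ib+\theta_ij,\ b+j,\ \sigma_i).$$

**Lemma B.4.** *There are four types, positive weights summing to one, and $\eta>0$, all dyadic, such that:*

- *$\alpha_i+\theta_i\eta<\sigma_i$ for each $i$;*
- *$\Phi$ has a unique maximizer $(1,j^*)$ on $[0,1]\times[0,\eta]$, and $0<j^*<\eta$;*
- *$\theta_4=1/2$ and $f_{aa}(\alpha_4+j^*/2,\,1+j^*,\,\sigma_4)\ne0$.*

*Proof.* For a type, let $D_1,D_2$ be the first two derivatives of $j\mapsto f(\alpha+\theta j,1+j,\sigma)$ at $0$. Follow $f$ along a line with $da/dk=\theta$ and $s$ fixed, and write its value as $v(\tau)$ with $\tau=\log k$. By scale invariance, $v'=D_1$ and $v''=D_1+D_2$ for the type $(a/k,\theta,s/k)$. Let $T$ be large in terms of $c,C,\rho$.

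*Type 1.* Take $\theta=e^{-T}$ and $v(\tau)=f(\theta(e^\tau-1),e^\tau,1)$ on $[0,T]$. Here $\min(P,R)=\theta(1-e^{-\tau})$. So $v(0)=0$, $v(1)\ge c(\theta/2)^\rho$, and $v\le C\theta^\rho$. In particular, $v'\ge c(\theta/2)^\rho$ at some point of $(0,1)$. If $v''\ge0$ held wherever $v'>0$, this slope would persist up to $T$ and violate the upper bound. Hence some type has $D_1>0$ and $D_1+D_2<0$.

*Type 2.* Take $\theta=0$, $0<a<e^{-T}$ and $v(\tau)=f(a,e^\tau,1)$ on $[-T,\infty)$. Then $v\le Ca^\rho$ and $v(0)\ge ca^\rho$. Also $v(\tau_1)\le ca^\rho/2$ for $\tau_1=\rho^{-1}\log(2C/c)$. Convexity would force $v(-T)\ge Tca^\rho/(2\tau_1)>Ca^\rho$. So $v''<0$ at some interior point. Since $v'\le0$ everywhere, $v'$ cannot vanish there. Hence some type has $D_1<0$ and $D_1+D_2<0$.

*Types 3 and 4.* Choose type 3 with $\partial_R\varphi(\alpha_3,\alpha_3/\sigma_3)>0$, which is possible because $\varphi$ vanishes at $R=0$ and is positive inside the square. Choose type 4 with $\theta_4=1/2$ and $f_{aa}(\alpha_4,1,\sigma_4)\ne0$, which is possible because $\varphi$ is not homogeneous.

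Take $\mu_2=1$ and $\mu_3=\mu_4$ small. Choose $\mu_1>0$ so that the weighted sum of the $D_1$ vanishes, and normalize. The weighted sum of the $D_1+D_2$ is then negative. Thus
$$\partial_j\Phi(1,0)=0,\qquad\partial_j^2\Phi(1,0)<0.$$
Moreover, $\Phi(b,0)=\sum_i\mu_i\varphi(\alpha_i,\alpha_ib/\sigma_i)$ is nondecreasing in $b$, with positive derivative at $b=1$. By continuity, there are $b_0<1$ and a dyadic $\eta>0$ such that, for all $j\in[0,\eta]$:

- $\partial_b\Phi(b,j)>0$ for $b\in[b_0,1]$, and $\Phi(b,j)<\Phi(1,j)$ for $b\in[0,b_0]$;
- $\partial_j^2\Phi(1,j)<0$, and consequently $\partial_j\Phi(1,\eta)<0$;
- $\alpha_i+\theta_ij<\sigma_i$ for each $i$, and $f_{aa}(\alpha_4+j/2,1+j,\sigma_4)\ne0$.

These strict inequalities hold on compact sets, so they survive small perturbations. Increase $\mu_1$ slightly to obtain $\partial_j\Phi(1,0)>0$, renormalize, and round to dyadic parameters. The maximum of $\Phi$ then has $b=1$, and it is unique and interior in $j$. ∎

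**The template.** Given a Max-Cut instance on $n$ vertices, with $n$ large, let $K$ be the least power of two with $K\ge n^2$. Let $\Omega$ be the disjoint union of sets $B$ and $V$ of sizes $K$ and $\eta K$. Draw type $i$ with probability $\mu_i$. Include the nodes of $B$ independently with probability $\alpha_i$, and those of $V$ independently with probability $\theta_i$. For type 4, use instead the cut coupling on $V$, with $\lambda=1/4$ and $\iota$ the sign of $f_{aa}$ in Lemma B.4. Put $s=\max(\sigma_iK,|S|+2)$. This equals $\sigma_iK$ except with probability exponentially small in $K$.

Write $W(X)=W(X,|X|+1)$, $b=|X\cap B|/K$ and $j=|X\cap V|/K$. Chebyshev's inequality and uniform continuity give, uniformly in $X$,
$$W(X)=\Phi(b,j)+o(1).\tag{4}$$

**Good predictions have the intended size.** Labels have size $O(K)$. So for $\bar k\ge|\Omega|+1$ a large enough multiple of $K$, every prediction larger than $\bar k$ has utility below $\Phi(1,j^*)/2$. Apply Lemma B.1 with this $\bar k$ and $\gamma=K^{-4}$.

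Let $h$ be $\gamma$-optimal for free-size decoding, and put $X=h\cap\Omega$. By (4), the optimum is at least $\Phi(1,j^*)-o(1)$, so $|h|\le\bar k$. Since $f$ is nonincreasing in $k$,
$$W(X)\ge W(X,|h|)\ge\max_{X'\subseteq\Omega}W(X')-3\gamma.\tag{5}$$
By (4) and Lemma B.4, $(b,j)\to(1,j^*)$. In particular, $n\le|X\cap V|\le|V|-n$.

**Good predictions contain a maximum cut.** Apply (3) to type 4, conditionally on $S\cap B$. This gives
$$W(X)=W_0(b,j)+\frac{\mu_4\,\iota\lambda\,\chi(b,j)}{4|E|}\,Q(X)+o(K^{-4}),$$
where $W_0$ depends only on $b$ and $j$. Here $\chi(b,j)$ is the expected second difference of $a\mapsto f(a,|X|+1,\sigma_4K)$ at
$$a=1+\mathrm{Bin}(bK,\alpha_4)+\mathrm{Bin}(jK-2,1/2).$$
Except with exponentially small probability, these arguments, divided by $K$, lie in a fixed neighborhood of $(\alpha_4+j^*/2,1+j^*,\sigma_4)$ on which $\iota f_{aa}$ is bounded below by a positive constant. So $\iota\chi(b,j)$ is at least a constant times $K^{-2}$, and the coefficient of $Q$ is at least a constant times $K^{-3}$.

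If $Q(X)$ were not maximal, we could replace $X\cap V$ by a maximizer of the same size. This would keep $b$ and $j$ fixed and raise $W$ by more than $3\gamma$, contradicting (5). Hence $X$ yields a maximum cut, and an FPTAS for free-size decoding would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
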